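# Making Gradients Small in Curved Spaces via a Terminal-Time Conservation Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the first-order complexity of making the gradient of a smooth geodesically convex function small. Over complete manifolds with sectional curvature at least $-K$, with smoothness $L$ and initial gap $\Delta$, reaching $\|\nabla f\|\le\varepsilon$ takes
$$\Theta\left(1+\min\left\{\frac{L\Delta}{\varepsilon^2},\ \frac{\sqrt{L\Delta}}{\varepsilon}+\frac{K^{1/4}L^{1/2}\Delta}{\varepsilon^{3/2}}\right\}\right)$$
queries. Thus the Euclidean acceleration of OGM-G survives all nonnegative curvature, bounded negative curvature gives the exponent $3/2$, and unbounded negative curvature makes gradient descent optimal. The upper bound comes from a conservation law centered at the terminal point of the trajectory. It needs no upper curvature bound, bounded iterates, or minimizer. The lower bound holds for randomized algorithms. We also obtain the optimal dependence on curvature for function values, and an accelerated proximal scheme in Wasserstein space.

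## 1. Introduction

How much acceleration survives in a curved space is a basic question of Riemannian optimization. It has mostly been studied through Nesterov's mechanism, whose analysis tracks the distance to a minimizer. Curvature distorts this analysis when the minimizer is far away, and a minimizer need not exist.

OGM-G (Kim & Fessler, 2021) is a second acceleration mechanism, aimed at the gradient norm. Suh, Roh & Ryu (2022) analyzed its Euclidean ODE through a conservation law in a dilated coordinate system. The center of that system is the terminal point $X(T)$.

In this work, we show that this choice of center identifies the exact cost of curvature. The distance to $X(T)$ is controlled by the energy that the trajectory dissipates, so curvature adds only one term to the conservation law, quadratic in the decrease of $f$. We discretize this law and construct functions on hyperbolic space on which no algorithm does better.

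### 1.1. Preliminaries and notation

Let $K\ge0$, and let $M$ be a complete connected Riemannian manifold with sectional curvature at least $-K$. Write $d$ for its distance and $\log_xz$ for any shortest vector with $\exp_x(\log_xz)=z$. A differentiable function $f\colon M\to\mathbb R$ is *geodesically convex and $L$-smooth* if
$$0\le f(\exp_x\xi)-f(x)-\langle\nabla f(x),\xi\rangle\le\frac L2\|\xi\|^2$$
for all $x\in M$ and $\xi\in T_xM$.

A *query* at $x$ returns $f(x)$ and $\nabla f(x)$. An algorithm knows $M$, the starting point $x_0$, and the problem parameters. It may query anywhere, and its output counts as a query. The letters $c,C$ and the notation $O(\cdot)$ refer to universal constants.

**Comparison inequality.** Let $\zeta(t)=\sqrt Kt\coth(\sqrt Kt)$, interpreted as $1$ when $Kt=0$. This function is nondecreasing, and
$$1\le\zeta(t)\le1+\min\{Kt^2/3,\ \sqrt Kt\}.$$
For all $x,z\in M$ and $\xi\in T_xM$,
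$$d(\exp_x\xi,z)^2\le d(x,z)^2-2\langle\log_xz,\xi\rangle+\zeta(d(x,z))\|\xi\|^2.\tag{1}$$
In the plane of curvature $-K$, this is Lemma 5 of Zhang & Sra (2016). It passes to $M$ by Toponogov's hinge theorem, which requires only one side of the hinge to be minimizing (Cheeger & Ebin, 1975, Theorem 2.2).

### 1.2. Prior work

In Euclidean space, OGM-G attains $\|\nabla f\|^2=O(L\Delta/N^2)$ after $N$ queries, and this order is optimal (Carmon et al., 2021). Lee, Park & Ryu (2021) gave a Lyapunov analysis and the composite variant FISTA-G. Recent work addresses exact optimality among fixed-step methods (Grimmer, Jo & Park, 2026) and the need to know the horizon (Vernimmen & Glineur, 2026).

On manifolds, gradient descent finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ steps without convexity (Boumal, Absil & Cartis, 2019). With a Lipschitz Hessian and bounded geometry, $\widetilde O(\varepsilon^{-7/4})$ steps suffice (Criscitiello & Boumal, 2023b).

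Riemannian acceleration for function values was studied in continuous time by Alimisis et al. (2020), and in discrete time by Ahn & Sra (2020) and Kim & Yang (2022), among others. These analyses use curvature bounds on both sides, and several assume that the iterates stay in a prescribed bounded set. Martínez-Rubio & Pokutta (2023) removed the latter assumption on Hadamard manifolds, at the price of geometric and logarithmic factors. They also used optimization in successive small balls, an idea related to our restarts.

Hamilton & Moitra (2021) and Criscitiello & Boumal (2022) proved that negative curvature obstructs acceleration. Criscitiello & Boumal (2023a) obtained lower bounds in which the costs of curvature and accuracy appear in separate terms, and conjectured that the costs multiply.

In Wasserstein space, Lu (2026) used the time derivative of the squared distance to equilibrium to prove accelerated entropy decay for Langevin dynamics. Monmarché (2026) treated displacement-convex free energies. Our energy uses the same kind of cross term, centered at the terminal point.

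### 1.3. Contribution

Our main result consists of matching upper and lower bounds. Define
$$\rho_N=\min\left\{\frac{L\Delta}{N},\ \max\left\{\frac{L\Delta}{N^2},\ \left(\frac{KL^2\Delta^4}{N^4}\right)^{1/3}\right\}\right\}.$$

**Theorem 1.1.** *Let $L,\Delta>0$, $K\ge0$, and $N\ge1$. Consider geodesically convex $L$-smooth functions with $f(x_0)-\inf f\le\Delta$.*

*(i) On every complete manifold with curvature at least $-K$, an explicit deterministic method makes at most $N$ queries, one of which satisfies $\|\nabla f\|^2\le C\rho_N$.*

*(ii) There is a Euclidean or hyperbolic space with curvature at least $-K$ on which the following holds. For every randomized algorithm making $N$ queries, there is such a function for which, with probability at least $9/10$, every query satisfies $\|\nabla f\|^2\ge c\rho_N$.*

Solving for $N$ gives the formula in the abstract. To our knowledge, both the upper and the lower bound are new outside Euclidean space.

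The same arguments apply when the initial distance is bounded. Write $\zeta_R=1+\sqrt KR$.

**Theorem 1.2.** *Consider geodesically convex $L$-smooth functions with a minimizer within distance $R$ of $x_0$.*

*(i) On every complete manifold with curvature at least $-K$, a deterministic method reaches $f-\inf f\le\varepsilon$ in*
$$O\left(\sqrt{\zeta_RLR^2/\varepsilon}+\zeta_R\log^3(2+LR^2/\varepsilon)\right)$$
*queries. The same bound, with $\varepsilon$ replaced by $\varepsilon R$, holds for reaching $\|\nabla f\|\le\varepsilon$.*

*(ii) Suppose $N\ge\sqrt KR\ge4$. In hyperbolic space of curvature $-K$ and sufficiently large dimension, every randomized algorithm making $N$ queries has an instance on which, with probability at least $9/10$, every query satisfies*
$$f-\inf f\ge c\,\frac{\zeta_RLR^2}{N^2},\qquad\|\nabla f\|\ge c\,\frac{\zeta_RLR}{N^2}.$$

For small $\varepsilon$, the function-value complexity is therefore $\Theta(\sqrt{\zeta_RLR^2/\varepsilon})$. In particular, the costs of curvature and accuracy do multiply in smooth convex minimization.

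## 2. A conservation law with curvature

We first exhibit the mechanism in continuous time. In this section only, assume that $M$ is a Hadamard manifold, so that squared distances are smooth. Let $f$ be $C^2$, geodesically convex, and bounded below. With $\tau=T-t$, consider the OGM-G ODE
$$\nabla_t\dot X+\frac3\tau\dot X+\nabla f(X)=0,\qquad X(0)=x_0,\quad\dot X(0)=0.$$

**Theorem 2.1.** *The solution extends continuously to $t=T$. With $\delta=f(x_0)-f(X(T))$,*
$$\|\nabla f(X(T))\|^2\le\frac{8\delta}{T^2}+\frac{8}{27}K\delta^2.$$

For $K=0$, this is Theorem 4.2 of Suh, Roh & Ryu (2022), whose equation has $2f$ in place of $f$. The treatment of the terminal limit below follows theirs.

*Proof.* The quantity $f(X)+\frac12\|\dot X\|^2$ has derivative $-3\|\dot X\|^2/\tau$. Hence the speed is bounded and $X(T)$ exists. In a parallel frame along $X$, the ODE reads $(\tau^{-3}\dot X)'=-\tau^{-3}\nabla f(X)$. L'Hôpital's rule gives $\dot X/\tau\to-g/2$, where $g=\nabla f(X(T))$. It follows that
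$$\int_0^T\frac{\|\dot X\|^2}{\tau}\,dt=\frac\delta3,\qquad d(X(t),X(T))^2\le\frac{\tau^2\delta}{6},\tag{2}$$
where the second bound uses Cauchy–Schwarz.

Let $D=\frac12d(X,X(T))^2$. Inequality (1) bounds the Hessian of the squared distance. Together with convexity and (2), it gives
$$\ddot D+\frac3\tau\dot D\le\left(1+\frac{K\tau^2\delta}{18}\right)\|\dot X\|^2-\big(f(X)-f(X(T))\big).$$
The Euclidean energy of the dilated coordinate $\tau^{-2}(X-X(T))$ can be written without subtracting points:
$$\Phi=\frac1{\tau^2}\left(f(X)-f(X(T))+\frac12\|\dot X\|^2\right)+\frac2{\tau^3}\dot D.$$
Differentiating gives $\dot\Phi\le K\delta\|\dot X\|^2/(9\tau)$. Hence $\Phi(t)\le\delta/T^2+K\delta^2/27$.

Finally, $\dot X/\tau\to-g/2$ and $\dot D\ge-\|\dot X\|\int_t^T\|\dot X\|$ imply
$$\liminf_{t\to T}\Phi(t)\ge\left(\tfrac14+\tfrac18-\tfrac14\right)\|g\|^2=\tfrac18\|g\|^2.\qquad\square$$

The curvature term is quadratic in $\delta$. Among $J$ consecutive runs, one has $\delta\le\Delta/J$, so restarting reduces this term by a factor $J^2$. Balancing the two terms produces the exponent in Theorem 1.1.

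## 3. Discretization in terms of distances

Fix a horizon $n\ge1$. Define, backward in time,
$$\theta_n=2,\qquad\theta_k=1+\sqrt{\theta_{k+1}^2-\theta_{k+1}+1},\qquad\beta_k=\frac{\theta_{k+1}-1}{\theta_k}.$$
Then $\frac12\le\theta_k-\theta_{k+1}\le1$, $0<\beta_k<1$, and $1-\beta_k^2\ge1/\theta_k$. Set $x_{-1}=x_0$ and
$$V_k=d(x_k,x_{k-1})^2,\qquad b_k=\begin{cases}\beta_k&\text{if }KV_k\le1/2,\\0&\text{otherwise.}\end{cases}$$
One *epoch* of the method is
$$y_k=\exp_{x_k}\!\big(-b_k\log_{x_k}x_{k-1}\big),\qquad x_{k+1}=\exp_{y_k}\!\Big(-\frac1{2L}\nabla f(y_k)\Big)\tag{3}$$
for $k=0,\dots,n-1$. In Euclidean space, this is a method of the same type as FISTA-G.

### 3.1. The discrete conservation law

The analysis uses only two inequalities between distances, so we state it in a metric space.

**Lemma 3.1.** *Let $x_k,y_k$ be points of a metric space, with $x_{-1},V_k,b_k$ as above. Let $F$ take values in $(-\infty,\infty]$, with $F(x_0)<\infty$, and let $G_k\ge0$. Suppose that, for $0\le k<n$ and all $z$ with $F(z)<\infty$,*
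$$d(y_k,z)^2\le(1+b_k)d(x_k,z)^2-b_kd(x_{k-1},z)^2+b_k(1+b_k)\zeta(d(x_k,z))V_k,\tag{4}$$
$$F(x_{k+1})-F(z)+d(x_{k+1},z)^2\le d(y_k,z)^2+\big(2\zeta(d(y_k,z))-3\big)G_k.\tag{5}$$
*Then $E=F(x_0)-F(x_n)$ satisfies*
$$\sum_{k=1}^n\frac{V_k}{\theta_k}+\frac12\sum_{k=0}^{n-1}G_k\le E\tag{6}$$
*and*
$$G_{n-1}\le\frac{32E}{n^2}+144KE^2.$$

*Proof.* Write $F_k=F(x_k)-F(x_n)$ and $D_k=d(x_k,x_n)^2$.

**Center $x_k$.** Taking $z=x_k$ in (4) gives $d(y_k,x_k)^2\le b_k^2V_k$, so $\zeta(d(y_k,x_k))\le7/6$. Then (5) gives
$$F_{k+1}+V_{k+1}+\tfrac12G_k\le F_k+b_k^2V_k.\tag{7}$$
Summing, we get
$$\sum_{k=1}^{n-1}(1-b_k^2)V_k+V_n+\frac12\sum_{k=0}^{n-1}G_k\le E,$$
which implies (6).

If some $b_k$ is zero, this sum also gives $KE\ge KV_k>1/2$. In that case $G_{n-1}\le2E\le4KE^2$, and we are done. Assume from now on that $b_k=\beta_k$ for all $k$.

**Center $x_n$.** Both $d(x_k,x_n)$ and $d(y_k,x_n)$ are at most $\sum_{j=k}^n\sqrt{V_j}$. By Cauchy–Schwarz and (6), the square of this sum is at most
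$$(n-k+1)\theta_kE\le2\theta_k^2E.$$
Combine (4) and (5) at $z=x_n$, and use $\zeta(t)-1\le Kt^2/3$. This gives
$$F_{k+1}+D_{k+1}-D_k+G_k\le\beta_k(D_k-D_{k-1})+\beta_k(1+\beta_k)V_k+\tfrac43KE\theta_k^2(V_k+G_k).\tag{8}$$

**Dilation.** Define $w_n=1$, $a_k=w_k/\theta_k$, and $w_{k-1}=w_k-a_k$. Appendix A verifies that
$$a_{k+1}\beta_k=a_k,\qquad w_k\beta_k^2+a_{k+1}\beta_k(1+\beta_k)=w_{k-1},\qquad w_0\le\frac{24}{n^2},\qquad\theta_k^3a_{k+1}\le81.\tag{9}$$
Let
$$\Phi_k=w_kF_k+w_{k-1}V_k+a_k(D_k-D_{k-1}).$$
Adding $w_k$ times (7) to $a_{k+1}$ times (8) gives
$$\Phi_{k+1}+\left(\frac{w_k}2+a_{k+1}\right)G_k\le\Phi_k+108KE\,\frac{V_k+G_k}{\theta_k}.$$
We have $\Phi_0=w_0E$. Also $\Phi_n=0$, because $w_{n-1}=a_n=1/2$ and $D_{n-1}=V_n$. Sum over $k$ and use (6) with $\theta_k\ge2$ to conclude
$$\tfrac34G_{n-1}\le24E/n^2+108KE^2.\qquad\square$$

### 3.2. Riemannian manifolds

**Theorem 3.2.** *Let $f$ be geodesically convex and $L$-smooth. For one epoch of (3), the decrease $\delta=f(x_0)-f(x_n)$ is nonnegative, and*
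$$\|\nabla f(y_{n-1})\|^2\le\min\left\{16L\delta,\ \frac{256L\delta}{n^2}+1152K\delta^2\right\}.$$

*Proof.* Let $\xi=\log_{x_k}x_{k-1}$. Apply (1) at $x_k$ to the vectors $\xi$ and $-b_k\xi$. Adding $b_k$ times the first inequality to the second gives (4).

Set $F=f/L$, $g_k=\nabla f(y_k)$, and $G_k=\|g_k\|^2/(8L^2)$. Smoothness and convexity give
$$F(x_{k+1})\le F(y_k)-3G_k\le F(z)-\tfrac1L\langle g_k,\log_{y_k}z\rangle-3G_k.$$
Inequality (1) gives
$$d(x_{k+1},z)^2\le d(y_k,z)^2+\tfrac1L\langle g_k,\log_{y_k}z\rangle+2\zeta(d(y_k,z))G_k.$$
Their sum is (5). Apply both conclusions of Lemma 3.1 with $E=\delta/L$. $\square$

*Proof of Theorem 1.1(i).* Define
$$J=\min\left\{N,\ \max\left\{1,\ (5K\Delta N^2/L)^{1/3}\right\}\right\},\tag{10}$$
so that $\rho_N\le L\Delta J/N^2\le2\rho_N$. Run $\lfloor J\rfloor$ epochs of length $n=\lfloor N/J\rfloor$, each starting from the last point $x_n$ of the previous one. Some epoch has $\delta\le2\Delta/J$.

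If $J=N$, use the first bound of Theorem 3.2. Otherwise $J^3\ge5K\Delta N^2/L$, and the second bound is
$$O\left(\frac{L\Delta J}{N^2}+\frac{K\Delta^2}{J^2}\right)=O\left(\frac{L\Delta J}{N^2}\right).\qquad\square$$

Theorem 1.2(i) follows by concatenating epochs of different lengths while controlling the distance to a minimizer. The proof is in Appendix B.

### 3.3. Wasserstein space

Lemma 3.1 also applies to nonsmooth functionals on $(\mathcal P_2(\mathbb R^d),W_2)$. Let $\mathcal F$ be lower semicontinuous, bounded below, and convex along generalized geodesics, with dense domain. An example is the relative entropy with respect to a positive log-concave density. Its squared metric slope $|\partial\mathcal F|^2$ is the relative Fisher information (Ambrosio, Gigli & Savaré, 2008).

Fix $s>0$ and a measure $x_0$ with $\mathcal F(x_0)<\infty$. Given an optimal coupling $(X,X^-)$ of $(x_k,x_{k-1})$, set
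$$y_k=\operatorname{Law}\big(X+\beta_k(X-X^-)\big),\qquad x_{k+1}=\operatorname*{argmin}_x\left\{\mathcal F(x)+\frac1{2s}W_2^2(x,y_k)\right\}.$$

**Theorem 3.3.** *This scheme satisfies*
$$|\partial\mathcal F|^2(x_n)\le\frac{64\big(\mathcal F(x_0)-\mathcal F(x_n)\big)}{sn^2}.$$

*Proof.* Take $K=0$, $F=2s\mathcal F$, and $G_k=W_2^2(x_{k+1},y_k)$. Given a measure $z$, use the gluing lemma to choose $Z\sim z$ with $(X,Z)$ optimally coupled. Taking expectations in
$$\|X+\beta_k(X-X^-)-Z\|^2=(1+\beta_k)\|X-Z\|^2-\beta_k\|X^--Z\|^2+\beta_k(1+\beta_k)\|X-X^-\|^2$$
gives (4). This extrapolation inequality also appears in Gallouët, Natale & Todeschi (2024).

The existence of $x_{k+1}$ and inequality (5) are Theorem 4.1.2, with Lemma 9.2.7, of Ambrosio, Gigli & Savaré (2008). Their Lemma 3.1.3 gives $s^2|\partial\mathcal F|^2(x_n)\le G_{n-1}$. Now apply Lemma 3.1. $\square$

## 4. Matching lower bounds via dilated coordinates

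We use the half-space model of hyperbolic space,
$$\mathbb H=\{(y,h):y\in\mathbb R^p,\ h>0\},$$
with metric $(\|dy\|^2+dh^2)/h^2$ and curvature $-1$. We evaluate a Euclidean quadratic in the dilated coordinate $W=(y-u)/h$, where $u$ is hidden from the algorithm. Descending a distance $r$ along the geodesic above $u$ then requires locating $u$ to accuracy $e^{-r}$.

### 4.1. The hard function

Fix real numbers $m,r\ge1$, and let
$$q=e^{-1/m},\qquad\mu=\left(\frac{1-q}{1+q}\right)^2=\tanh^2\frac1{2m}.$$
Then $1/(1+4m^2)\le\mu\le1/4$.

Let $(1+q)^2A$ be the $p\times p$ tridiagonal matrix with off-diagonal entries $-q$ and diagonal $(1,1+q^2,\dots,1+q^2,1)$. Let $u_j=\sqrt{1-q^2}\,q^{j-1}$. This is a variant of the chain quadratic of Nesterov (2004). Gershgorin's theorem and direct multiplication give
$$\mu I\preceq A\preceq I,\qquad Au\in\operatorname{span}(e_1),\qquad\|u\|\le1,\qquad\langle u,Au\rangle=(1-q)^2\le4\mu.$$
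Define
$$\varphi(y,h)=\log\cosh(r+\log h)+\frac1\mu\log(1+S),\qquad S=\langle W,AW\rangle.$$
Its minimum is $0$, attained at $(u,e^{-r})$. The point $x_0=(0,1)$ is within distance $r+1$ of this minimizer, and $\varphi(x_0)\le r+4$.

**Lemma 4.1.** *The function $\varphi$ is geodesically convex and $25m^2$-smooth.*

*Proof.* A unit-speed geodesic is either vertical, with $h=h_0e^{\pm t}$, or of the form $y=y_0+\rho\tanh(t)e$, $h=\rho/\cosh t$, with $\|e\|=1$. In both cases,
$$W''=W,\qquad(1/h)''=1/h.$$
Write $(y',h')=h(\xi,\sigma)$, where $\|\xi\|^2+\sigma^2=1$. Then $W'=\xi-\sigma W$ and $(\log h)''=-\|\xi\|^2$.

Set $P=A^{1/2}W$ and $\omega=\frac12\log(1+S)$, so that $S=\|P\|^2$ and
$$\omega''=\frac{\|P'\|^2+S}{1+S}-\frac{2\langle P,P'\rangle^2}{(1+S)^2}.$$
Since $\|P'\|^2\le(\|\xi\|+|\sigma|\sqrt S)^2\le1+S$, we have $\omega''\le2$.

For a lower bound, write $P=\sqrt S\,\widehat P$ with $\|\widehat P\|=1$, and decompose $A^{1/2}\xi=\alpha\widehat P+\eta$ with $\eta\perp\widehat P$. Completing the square gives
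$$\omega''=\frac{\|\eta\|^2+S\|\xi\|^2+\frac12(1-S)\alpha^2}{1+S}+\frac{2\big(\sigma\sqrt S-\frac12(1-S)\alpha\big)^2}{(1+S)^2}.$$
Because $\alpha^2\le\|A^{1/2}\xi\|^2\le\|\xi\|^2$, the first fraction is at least $\frac12\|A^{1/2}\xi\|^2$. Hence $\omega''\ge\mu\|\xi\|^2/2$.

Finally, let $B=e^{-2r}/h^2$. Up to an additive constant,
$$\varphi=\log h+\log(1+B)+\frac2\mu\omega,$$
and
$$\big(\log(1+B)\big)''=\frac{2B(1+\sigma^2)}{1+B}-\frac{4B^2\sigma^2}{(1+B)^2}\in[0,4].$$
Therefore $0\le\varphi''\le4+4/\mu\le25m^2$. $\square$

**Lemma 4.2.** *We have $\varphi(y,h)\ge r+\log\|y-u\|$. If $\|y-u\|\ge e^{-r}/2$, then $\|\nabla\varphi(y,h)\|>1/4$.*

*Proof.* Since $S\ge\mu\|W\|^2$ and $\mu\le1$, concavity gives $\mu^{-1}\log(1+S)\ge\log(1+\|W\|^2)$. Thus
$$\varphi\ge r+\log\frac{h+\|y-u\|^2/h}{2}\ge r+\log\|y-u\|.$$

In the orthonormal frame $(h\partial_y,h\partial_h)$,
$$\nabla\varphi=\left(\frac{2AW}{\mu(1+S)},\ \tanh(r+\log h)-\frac{2S}{\mu(1+S)}\right).$$
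Suppose $\|\nabla\varphi\|\le1/4$. The last component gives $S/(1+S)\le5\mu/8$, so $S\le1$. Since $\|AW\|^2\ge\mu S$, the first component then gives $S\le\mu/16$, and hence $\|W\|\le1/4$.

Returning to the last component, we get $\tanh(r+\log h)\le3/8$, so $h<2e^{-r}$. Therefore $\|y-u\|=h\|W\|<e^{-r}/2$. $\square$

### 4.2. Hiding the center

For an orthogonal matrix $U$, let
$$Q_U(y)=\langle U^\top y-u,A(U^\top y-u)\rangle,\qquad\varphi_U(y,h)=\varphi(U^\top y,h).$$
The map $(y,h)\mapsto(U^\top y,h)$ is an isometry fixing $x_0$. One query to $Q_U$ simulates one query to $\varphi_U$. The next lemma uses the reduction to block Krylov spaces of Chewi et al. (2024), and we include the argument.

**Lemma 4.3.** *Fix $N$ and $m$, and let $p$ be sufficiently large. For every randomized algorithm making $N$ queries to $Q_U$, there is a $U$ such that, with probability at least $9/10$, every query $y$ satisfies $\|U^\top y-u\|\ge q^N/2$.*

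*Proof.* Draw $U$ from Haar measure and condition on the algorithm's random seed. We reveal $U$ on increasing subspaces $\mathcal W_k$, starting with $\mathcal W_0=\operatorname{span}(e_1)$. At each stage, $U$ is conditionally uniform among the orthogonal maps agreeing with what has been revealed.

Given the $k$-th query $y^k$, choose a unit vector $\nu\perp U\mathcal W_{k-1}$ with $y^k\in U\mathcal W_{k-1}+\operatorname{span}(\nu)$. Conditionally, $U^\top\nu$ is uniform on the unit sphere of $\mathcal W_{k-1}^\perp$. Multiply it by an independent chi-distributed radius and add an independent standard Gaussian in $\mathcal W_{k-1}$. This yields a standard Gaussian $z_k\in\mathbb R^p$, independent of the past, with
$$U^\top y^k\in\mathcal V_k:=\mathcal W_{k-1}+\operatorname{span}(z_k).$$
Reveal $z_k$ and the restriction of $U$ to $\mathcal W_k:=\mathcal V_k+A\mathcal V_k$. Since $Au\in\mathcal W_0$, this determines the answer to the query.

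Because $A$ is tridiagonal, all the vectors $U^\top y^k$ lie in the span of
$$e_1,\dots,e_N\qquad\text{and}\qquad p^{-1/2}A^jz_i\quad(1\le i\le N,\ 0\le j<N).$$
As $p\to\infty$, the spectral distribution of $A$ tends to the arcsine law on $[\mu,1]$, since $A$ differs from a tridiagonal Toeplitz matrix in two entries. Each Gram entry of the second family has variance $O(1/p)$. Its Gram matrix therefore converges in probability to a block-diagonal matrix whose blocks are moment matrices of the arcsine law. These blocks are positive definite.

The inner products of the second family with $e_1,\dots,e_N,u$ tend to zero in probability. Hence the squared distance from $u$ to the whole span converges in probability to $1-\sum_{j\le N}u_j^2=q^{2N}$. The law of this distance does not depend on the algorithm. Averaging over $U$ completes the proof. $\square$

### 4.3. Proofs of the lower bounds

Rescaling $\mathbb H$ to have curvature $-\kappa$ divides distances by $\sqrt\kappa$. It multiplies gradient norms by $\sqrt\kappa$ and smoothness constants by $\kappa$.

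*Proof of Theorem 1.1(ii).* Suppose first that $5K\Delta N^2\ge L$. With $J$ from (10), choose
$$r=J,\qquad m=\frac NJ,\qquad\gamma=\frac\Delta{5J},\qquad\kappa=\frac{LJ^3}{5\Delta N^2}\le K.$$
In curvature $-\kappa$, the function $f=\gamma\varphi_U$ is geodesically convex with smoothness $25\gamma\kappa m^2=L$. Its initial gap is at most $\gamma(J+4)\le\Delta$. Since $q^N=e^{-r}$, Lemmas 4.2 and 4.3 show that, with probability at least $9/10$, every query satisfies
$$\|\nabla f\|^2>\frac{\gamma^2\kappa}{16}=\frac{L\Delta J}{2000N^2}\ge\frac{\rho_N}{2000}.$$

If $5K\Delta N^2<L$, then $\rho_N=L\Delta/N^2$. Work in $\mathbb R^p$ with $x_0=0$, $m=N$, and
$$f(y)=\frac{L\ell^2}2Q_U(y/\ell),\qquad\ell^2=\frac\Delta{2L\mu}.$$
This function is convex and $L$-smooth, with initial gap at most $\Delta$. On the event of Lemma 4.3, every query satisfies
$$\|\nabla f\|^2\ge\left(\frac{L\mu\ell}{2e}\right)^2\ge\frac{L\Delta}{40e^2N^2}.\qquad\square$$

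*Proof of Theorem 1.2(ii).* In curvature $-K$, choose
$$r=\sqrt KR-1\ge3,\qquad m=\frac{2N}r,\qquad f=\frac{L}{25Km^2}\varphi_U.$$
This function is $L$-smooth, and its minimizer is within distance $R$ of $x_0$. On the event of Lemma 4.3, every query has $\|U^\top y-u\|\ge e^{-r/2}/2$. Since $r/2-\log2\ge r/4$, Lemma 4.2 gives
$$f-\inf f\ge\frac{Lr^3}{400KN^2},\qquad\|\nabla f\|\ge\frac{Lr^2}{400\sqrt KN^2}.$$
Finally, $r\ge\frac34\sqrt KR$ and $r\ge\frac35\zeta_R$. $\square$

### 4.4. Discussion

**The three regimes.** The Euclidean rate $N^{-2}$ holds while $N\lesssim\sqrt{L/(K\Delta)}$. Gradient descent is optimal while $N\lesssim K\Delta/L$, so in that range convexity gives no worst-case benefit. Beyond both thresholds the rate is $N^{-4/3}$. Whenever $1<J<N$, the hard space has curvature exactly $-K$.

**Scaling problems.** Bürgisser et al. (2019) formulate operator and tensor scaling as finding a small gradient of a Kempf–Ness function. This function is geodesically convex and $2\mathsf N^2$-smooth, where $\mathsf N$ is the weight norm, and the curvature is bounded below by an absolute constant. Their first-order method takes $O(\mathsf N^2\Delta/\varepsilon^2)$ evaluations of the moment map, where $\Delta$ bounds the logarithm of the ratio of the initial norm to the capacity. In exact arithmetic, Theorem 1.1 gives
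$$O\left(1+\mathsf N\sqrt\Delta/\varepsilon+\mathsf N\Delta/\varepsilon^{3/2}\right)$$
evaluations. Our lower bound does not cover this special class of functions.

**Scope.** The lower bounds require large dimension, and we have not optimized the constants. Theorem 3.3 counts exact proximal steps and does not bound the cost of computing them.

## 5. Conclusion

Centering the conservation law of OGM-G at the terminal point reduces the effect of curvature to the single term $K\delta^2$. Restarts turn this estimate into a method that is optimal up to constants for every $L$, $\Delta$, $K$, and $N$. The matching hard function is a quadratic evaluated in a dilated coordinate.

The exact constant in the $N^{-4/3}$ regime remains open, as does the complexity in fixed dimension. It would also be interesting to know whether scaling problems admit an exponent below $3/2$.

## Appendix A. Omitted calculations of Section 3

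We verify (9). Since $w_k/w_{k+1}=(\theta_{k+1}-1)/\theta_{k+1}$, we have $a_k/a_{k+1}=\beta_k$. The recursion for $\theta_k$ says
$$\theta_k(\theta_k-2)=\theta_{k+1}(\theta_{k+1}-1).$$
Therefore
$$w_k\beta_k^2+a_{k+1}\beta_k(1+\beta_k)=w_{k+1}\beta_k^2+a_k=w_k\left(1-\frac2{\theta_k}\right)+\frac{w_k}{\theta_k}=w_{k-1}.$$
The same recursion gives
$$\frac{w_k(\theta_k-1)^2}{w_{k+1}(\theta_{k+1}-1)^2}=\left(1-\frac1{(\theta_k-1)^2}\right)^{-1}.$$
Since $\theta_k-1\ge(n-k+2)/2$ and $w_n(\theta_n-1)^2=1$,
$$w_k(\theta_k-1)^2\le\prod_{i\ge3}\left(1-\frac4{i^2}\right)^{-1}=6.$$
Hence $w_0\le24/n^2$. Writing $\theta=\theta_{k+1}\ge2$, we also get
$$\theta_k^3a_{k+1}\le\frac{6(\theta+1)^3}{\theta(\theta-1)^2}\le81.$$

## Appendix B. Proof of Theorem 1.2(i)

Let $z$ be a minimizer with $d(x_0,z)\le R$.

**Distance within an epoch.** Suppose that $d(x_k,z)\le\bar r$ throughout an epoch, and set $\bar\zeta=2+\sqrt K\bar r$. Since $Kd(y_k,x_k)^2\le1/2$, both values of $\zeta$ in (4) and (5) are at most $\bar\zeta$. Writing $H_k=d(x_k,z)^2$, these inequalities give
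$$H_{k+1}-H_k\le b_k(H_k-H_{k-1})+2\bar\zeta(V_k+G_k).$$
We have $H_0=H_{-1}$ and $0\le b_k\le1$. By induction and (6), each increment is at most
$$2\bar\zeta\sum_{k=0}^{n-1}(V_k+G_k)\le2\bar\zeta\theta_1E\le4\bar\zeta nE.$$
Thus, throughout the epoch,
$$H_k\le H_0+4(2+\sqrt K\bar r)\frac{n^2\delta}{L}.\tag{11}$$

**Function value.** The initial gap is at most $LR^2/2$. Let $\Delta_j=2^j\varepsilon$, and let $j_0\ge1$ be the smallest index with $\Delta_{j_0}\ge LR^2/2$. For $j=j_0,\dots,1$, define
$$\lambda_j=\frac{8j^2\zeta_R\Delta_j}{R^2},\qquad n_j=\left\lceil\sqrt{L/\lambda_j}\right\rceil,\qquad L_j=\lambda_jn_j^2\ge L,\qquad J_j=\lceil10^5j^2\zeta_R\rceil.$$
Phase $j$ runs $J_j$ epochs of length $n_j$, with $L_j$ in place of $L$. We show by induction that it reduces the gap from at most $\Delta_j$ to at most $\Delta_j/2$.

Let $\bar r$ be the largest distance from $z$ to an iterate $x_k$ up to the end of phase $j$. By the induction hypothesis, the total decrease in each phase $i\ge j$ is at most $\Delta_i$. Summing (11) gives
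$$\bar r^2\le R^2+4(2+\sqrt K\bar r)\sum_{i=j}^{j_0}\frac{\Delta_i}{\lambda_i}\le R^2\left(1+\frac{2+\sqrt K\bar r}{\zeta_R}\right).$$
If $\bar r=tR$ with $t\ge2$, this implies $t^2\le1+t$, which is false. Hence $\bar r\le2R$.

Some epoch of phase $j$ has $\delta\le\Delta_j/J_j$. By Theorem 3.2, its last gradient $g=\nabla f(y_{n_j-1})$ satisfies
$$\|g\|^2\le\frac{256\lambda_j\Delta_j}{J_j}+\frac{1152K\Delta_j^2}{J_j^2}\le\frac{\Delta_j^2}{36R^2},\qquad\|g\|^2\le16L_j\delta.$$
By convexity, the gap at the end of this epoch is at most
$$f(y_{n_j-1})-f(z)\le\|g\|\left(2R+\frac{\|g\|}{2L_j}\right)\le\frac{\Delta_j}3+8\delta\le\frac{\Delta_j}2.$$
Later epochs do not increase the gap, which completes the induction. The total number of queries is
$$\sum_{j=1}^{j_0}J_jn_j=O\left(\zeta_Rj_0^3+\sqrt{\frac{\zeta_RLR^2}\varepsilon}\sum_{j\ge1}j\,2^{-j/2}\right),$$
as claimed.

**Gradient norm.** First reduce the gap to $\varepsilon R$. Then apply Theorem 1.1(i) with $\Delta=\varepsilon R$. This second stage takes
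$$O\left(1+\sqrt{LR/\varepsilon}+K^{1/4}R\sqrt{L/\varepsilon}\right)=O\left(1+\sqrt{\zeta_RLR/\varepsilon}\right)$$
queries. $\square$
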